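# Audience Width and a Dichotomy for Persuasive Argumentation on Inflations of Minor-Closed Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In value-based argumentation (Bench-Capon, *J. Logic Comput.* 13, 2003) the status of an argument depends on how an audience ranks a set of values. It is intractable to decide whether some audience, or every audience, accepts a given argument. Kim, Ordyniak, and Szeider (*Artificial Intelligence* 175, 2011) solved both problems in linear time when the *extended graph structure* has bounded treewidth, and they proposed to study other properties of this graph.

We call the extended graph structure, together with its partition into values, the *skeleton* of a system. In a *$c$-inflation* of a skeleton, each vertex stands for up to $c$ arguments. We introduce a parameter of skeletons, the *audience width*, and show that both problems are polynomial when it is bounded. We then prove a dichotomy for every class of skeletons that is closed under a value-respecting minor relation. Either the class has bounded audience width, and both problems are polynomial on its $c$-inflations for every fixed $c$, or they are NP-hard and co-NP-hard, respectively, already on its 2-inflations. The hard classes are described by three explicit families of obstructions.

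For arbitrary classes, polylogarithmic audience width suffices for quasi-polynomial time on 4-inflations. It is also necessary, provided that for some $\delta>0$ and all large $m$, 3SAT instances of size $m$ need circuits of size $2^{m^\delta}$.

## 1 Introduction

Dung's abstract argumentation systems [6] reduce a debate to a set of arguments and a relation of attack. Bench-Capon [2] adapted this model to debates whose participants have different priorities. Each argument promotes a *value*, an *audience* ranks the values, and an attack fails if its target promotes a higher value than the attacker. An argument is *subjectively accepted* if some audience accepts it, and *objectively accepted* if all audiences do.

The two decision problems are NP-complete and co-NP-complete, respectively [9], and the usual structural remedies do not help. Dunne showed that hardness persists when the attacks form a tree [7], and when the *value graph*, which records the pairs of values joined by an attack, has pathwidth 2 [8]. Kim, Ordyniak, and Szeider [14] added edges between arguments of equal value to the attack graph. They proved that bounded treewidth of this *extended graph structure* gives linear-time algorithms, and suggested investigating its other properties and parameters.

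Treewidth cannot be the whole answer. A system with three values has only six audiences, however complicated its attacks are. Few values and small treewidth are thus two different reasons for tractability. One would like to know what they have in common, and whether there are further reasons.

**Our Contribution.** We answer this question for minor-closed restrictions on the extended graph structure and its partition into values, provided that a vertex may stand for two arguments. We use the following notions.

- The *skeleton* of a system is its extended graph structure together with the partition into values.
- A *$c$-inflation* of a skeleton is a system that places between one and $c$ arguments on each vertex and whose attacks follow the skeleton.
- The *switch number* is the largest number of values that can be joined to one further value by disjoint paths, none of which passes through the starting value of another.
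- The *audience width* is the maximum of the switch number and the treewidth of the value graph.

Our positive result is the following.

**(P)** Both acceptance problems are polynomial for systems of bounded audience width (Theorem 1).

This covers bounded treewidth of the extended graph structure, a bounded number of values, and value graphs that are trees with boundedly many leaves (cf. [8]). It also covers classes where all these quantities are unbounded. The key fact is that a bounded switch number leaves only polynomially many possibilities for the accepted arguments of each value, however large the value is.

The negative results match (P).

**(N1)** If a minor-closed class of skeletons has unbounded audience width, then the problems are NP-hard and co-NP-hard on its 2-inflations. Such a class contains all planar graphs, all *stars*, or all *caterpillars* (Theorems 2 and 3).

**(N2)** If an arbitrary class of skeletons does not have polylogarithmic audience width, then neither problem has a quasi-polynomial algorithm on its 4-inflations. This assumes a circuit lower bound for 3SAT (Theorem 4).

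We derive three dichotomies for ordinary minor-closed graph classes that do not mention inflations (Corollary 1). One of them is a converse of the treewidth theorem of [14]. Inflation cannot be dropped from (N1), because systems with one argument per value are trivial on every graph [14]. The bipartite systems with two arguments per value from [14] are another tractable class that inflation destroys, and (P) does not subsume that result.

The form of our classification is modeled on results for constraint satisfaction [12, 16] and graphical models [4]. Combining a tree decomposition with polynomially many states per bag is familiar from fractional hypertree width [13]. In our setting the states are not given by input relations, and the main task is to bound and generate them.

Section 2 fixes the terminology. Section 3 introduces audience width and proves (P). Sections 4 and 5 prove (N1) and (N2), and Section 6 lists open questions. Two proofs are deferred to an appendix.

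## 2 Systems, skeletons, inflations, and minors

### 2.1 Value-based systems

**Definition 1.** A *value-based system* is a tuple $F=(X,A,V,\eta)$. Here $X$ is a finite set of *arguments*, $A\subseteq X\times X$ is a set of *attacks*, and $\eta$ maps $X$ onto the set $V$ of *values*. No directed cycle of attacks may lie within a single value. An *audience* is a total order $\le$ on $V$. An attack $(a,b)$ *succeeds* for $\le$ if $\eta(a)\ge\eta(b)$.

We write $n=|X|$ and identify a value with the set of its arguments. The *value-width* is the size of a largest value.

For every audience the successful attacks form an acyclic digraph. Its unique preferred extension $E_\le$ is the unique set $E\subseteq X$ that satisfies [6]

$$b\in E\iff\text{no member of }E\text{ attacks }b\text{ successfully.}\tag{1}$$

The audience *accepts* the arguments in $E_\le$ and *rejects* the others. Given $F$ and an argument $x$, **Subjective Acceptance** asks whether some audience accepts $x$, and **Objective Acceptance** asks whether every audience does.

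We call a class of systems *tractable* if both problems are polynomial on it. We call it *hard* if the first is NP-hard and the second is co-NP-hard, by reductions that produce only systems from the class.

### 2.2 Skeletons and inflations

**Definition 2.** A *skeleton* is a pair $S=(G,V)$, where $G$ is a finite simple graph and $V$ is a partition of its vertices into nonempty cliques, called *values*. An edge between different values is a *cross edge*. The *value graph* $S^{\rm val}$ is the undirected graph on $V$ in which two values are adjacent if a cross edge joins them.

The skeleton $S(F)$ of a system $F$ has the arguments as vertices and the same values as $F$. Two arguments are adjacent if they have the same value or one attacks the other.

The graph of $S(F)$ is the extended graph structure of [14]. We write $|S|$ for the number of vertices and $\bigcup T$ for the vertices in a set $T$ of values. An ordinary graph is regarded as a skeleton whose values are singletons.

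**Definition 3.** A system $F$ is a *$c$-inflation* of $S$ if its arguments can be placed on the vertices of $S$ such that:

1. every vertex carries at least one and at most $c$ arguments;
2. two arguments have the same value in $F$ if and only if their vertices have the same value in $S$;
3. every attack between different values runs along an edge of $S$.

For a class $\mathcal C$ of skeletons, $\mathcal C[c]$ is the class of $c$-inflations of its members.

The constant $c$ plays the role of the domain size in constraint satisfaction. When we construct an inflation, vertices that we do not mention receive one argument that takes part in no attack.

### 2.3 Minors

**Definition 4.** A *minor* of a skeleton is obtained by a sequence of the following operations.

1. *Delete* a vertex or a cross edge. Values that become empty disappear.
2. *Identify* two vertices of the same value.
3. *Fold* a value $u$ onto a value $w$. This requires that every vertex of $u$ has a neighbor in $w$. For each vertex of $u$ we contract one edge to $w$, and the resulting vertices have value $w$.

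On ordinary graphs this is the usual minor relation. In general, each operation replaces $G$ and $S^{\rm val}$ by minors in the usual sense, and it increases neither the value-width nor the number of values. So bounds on these two numbers, minor-closed conditions on either graph, and any combination of them define minor-closed classes of skeletons.

We use the grid theorem of Robertson and Seymour [17] in the following polynomial form [5].

**Grid Theorem.** *There is a polynomial $p_0$ such that every graph of treewidth at least $p_0(h)$ contains every planar graph with $h$ vertices as a minor.*

## 3 Switch number and audience width

An audience can silence a value by ranking it last. The next definition counts how many such independent decisions can be reported to one value.

**Definition 5.** Let $v$ be a value of $S=(G,V)$. A set $L\subseteq V\setminus\{v\}$ is a *switch set* for $v$ if $G$ has pairwise vertex-disjoint paths $P_u$, $u\in L$, such that $P_u$ starts in $u$, ends in $v$, and has no vertex in $\bigcup L$ except its first.

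The *switch number* $\sigma(S)$ is the largest size of a switch set for any value. The *audience width* is

$$\operatorname{aw}(S)=\max\{\sigma(S),\operatorname{tw}(S^{\rm val})\}.$$

For a system $F$ we put $\operatorname{aw}(F)=\operatorname{aw}(S(F))$.

**Lemma 1.** *Let $S=(G,V)$ be a skeleton.*

*(a) The switch number is at most the value-width. Moreover, $\operatorname{aw}(S)\le|V|-1$ and $\operatorname{aw}(S)\le\operatorname{tw}(G)+1$.*

*(b) If $\ell\ge1$ and every subtree of $S^{\rm val}$ has at most $\ell$ leaves, then $\operatorname{aw}(S)\le2\ell$.*

*(c) Every $c$-inflation $F$ of $S$ satisfies $\operatorname{aw}(F)\le c\cdot\operatorname{aw}(S)$.*

The proof is in the appendix.

**Example 1.** Call a system a *chain* if its values $v_1,\dots,v_t$ interact as follows. There are arbitrary attacks between consecutive values, at most one attack between $v_i$ and $v_{i+2}$, and no other attacks between different values. The values may have any size and any acyclic internal attacks.

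Consider a switch set for a value $v$ of a chain. On each side of $v$, only one path can get past the nearest member of the set. So the switch number is at most 4.

Now replace each node of an arbitrary tree by a chain, designate one argument in each chain, and allow attacks between the designated arguments of adjacent chains. At most one path of a switch set enters a given chain from outside, and the value graph has treewidth at most 2. The audience width is therefore at most 5. Yet the number of values, the value-width, the degree of the value graph, and the treewidth of the attack graph are all unbounded.

**Theorem 1.** *Both acceptance problems can be decided in time $2^{O(\omega^6)}n^{O(\omega^4)}$, where $\omega=\max\{1,\operatorname{aw}(F)\}$. No decomposition is required as input.*

The rest of this section proves the theorem.

### 3.1 Thick neighbors and covers

Fix a skeleton $S=(G,V)$ and an integer $r\ge1$. Two values are *thick neighbors* if $G$ has a matching of $r+1$ edges between them. Let $\Theta$ be the graph on $V$ defined by this relation. A cross edge is *thin* if its two values are not thick neighbors.

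The *boundary graph* of $T\subseteq V$ is the bipartite graph that joins a vertex $x\in\bigcup T$ to a value $u\notin T$ whenever $x$ has a neighbor in $u$. We compute a minimum vertex cover of it by a fixed polynomial-time algorithm. This cover consists of a set $I_T\subseteq\bigcup T$ of vertices and a set $B_T\subseteq V\setminus T$ of values adjacent to $T$. Thus

$$\text{every edge leaving }\textstyle\bigcup T\text{ has its inner end in }I_T\text{ or its outer end in }\bigcup B_T.\tag{2}$$

We say that $T$ is *covered* if $|I_T|+|B_T|\le r$. By König's theorem this holds if and only if the boundary graph has no matching of size $r+1$. For $T=\{u\}$ we write $I_u$ and $B_u$.

**Lemma 2.** *(a) If $T$ is covered, then every neighbor of $T$ in $\Theta$ that lies outside $T$ belongs to $B_T$.*

*(b) If $\{u\}$ is covered, then we can compute a set $Z_u$ of at most $r^2$ vertices that meets every thin edge with an end in $u$.*

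*Proof.* (a) Otherwise $I_T$ would contain the inner ends of $r+1$ disjoint edges.

(b) Start with $I_u$. For each $w\in B_u$ that is not a thick neighbor of $u$, add a minimum vertex cover of the edges between $u$ and $w$. By König's theorem it has at most $r$ vertices. The result has size at most $|I_u|+r|B_u|\le r^2$, and it meets the required edges by (2). ∎

**Lemma 3.** *If $\sigma(S)\le r$, then every nonempty set $T$ of values that is connected in $\Theta$ is covered.*

*Proof.* Suppose that the boundary graph matches a set $U\subseteq\bigcup T$ of $r+1$ vertices to a set $L$ of values outside $T$. Choose $v\in T$. We claim that $G[\bigcup T]$ has $r+1$ disjoint paths from $U$ to $v$.

If $T=\{v\}$, paths of length zero will do. Otherwise every value in $T$ has at least $r+1$ vertices. Delete any $r$ or fewer vertices. Each value of $T$ remains a nonempty clique, and an edge survives between any two thick neighbors. So the remainder of $G[\bigcup T]$ is connected, and it meets both $U$ and $v$. The claim follows from Menger's theorem.

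Extend each path by an edge to the value matched with its first vertex. This shows that $L$ is a switch set of size $r+1$, a contradiction. ∎

### 3.2 The traces of a value

A *trace* of a value $v$ is a set of the form $E_\le\cap v$. To bound the number of traces we follow only the thick connections that descend to $v$. They can be described by a few paths, and all other influence on $v$ passes through a bounded number of arguments.

**Lemma 4.** *Let $r\ge1$ and $\sigma(S(F))\le r$, and put $N=2^{r^4}(|V|+1)^{2r^2}$. For each value $v$ we can compute, in time $N\cdot n^{O(1)}$, a list $\Lambda(v)$ of at most $N$ subsets of $v$ that contains all traces of $v$.*

*Proof.* We assign a short record to each audience, count the possible records, and show how to recover the trace from the record.

*The record.* Fix an audience $\le$. Let $T$ be the set of values from which a strictly descending path in $\Theta$ leads to $v$, including $v$ itself. For $u\in T\setminus\{v\}$, let the *parent* of $u$ be its lowest thick neighbor in $T$. The parent is lower than $u$, so this defines a tree on $T$ with root $v$.

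Every path from the root ascends. It is also an induced path of $\Theta$, since a chord would give some value a thick neighbor in $T$ below its parent.

The tree has at most $r$ leaves. Indeed, if $T\ne\{v\}$, removing the leaves gives a connected set $T'$, and all leaves belong to $B_{T'}$ by Lemmas 2(a) and 3. Hence

$$T=Q_1\cup\dots\cup Q_r,$$

where the $Q_i$ are ascending induced paths of $\Theta$ that start at $v$. They need not be distinct. Each $Q_i$ is covered by Lemma 3. Put

$$Z=\bigcup_{i=1}^r\Big(I_{Q_i}\cup\bigcup_{u\in B_{Q_i}}Z_u\Big).$$

Each index $i$ contributes at most $r^3$ arguments, so $|Z|\le r^4$. The *record* of $\le$ consists of

1. the paths $Q_1,\dots,Q_r$;
2. the restriction of $\le$ to $Q_i\cup B_{Q_i}$, for each $i$;
3. the set $E_\le\cap Z$.

*Counting records.* By Lemma 2(a), $Q_i$ is the component of $v$ in $\Theta-B_{Q_i}$. So there are at most $(|V|+1)^r$ choices for $Q_i$. The order on $Q_i$ is determined, because $Q_i$ is an induced path that ascends from $v$. There are at most $|V|^r$ ways to insert $B_{Q_i}$ into this order. The paths determine $Z$, which has at most $2^{r^4}$ subsets. We can therefore enumerate at most $N$ candidates that include the records of all audiences.

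*Decoding.* Given a candidate, choose any total order $\le'$ on $V$ that extends the $r$ recorded orders. If none exists, discard the candidate. Let $T$ be the union of its paths and let $Y=Z\cup\bigcup T$.

We define $E'\subseteq Y$ as follows. On $Z$ it is the recorded set. An argument $b\in Y\setminus Z$ belongs to $E'$ if and only if no member of $E'$ attacks $b$ successfully for $\le'$. Since the successful attacks are acyclic, this recursion has a unique solution, which we compute in polynomial time. We add $E'\cap v$ to $\Lambda(v)$.

It remains to show that the record of an audience $\le$ yields $E'=E_\le\cap Y$. Let $b\in Y\setminus Z$, say $\eta(b)\in Q_i$, and let $a$ attack $b$. Since $b\notin I_{Q_i}$, property (2) gives $\eta(a)\in Q_i\cup B_{Q_i}$. Hence the attack succeeds for $\le$ if and only if it succeeds for $\le'$.

Suppose that it succeeds and that $a\notin Y$. Then $u=\eta(a)$ lies outside $T$, so $u\in B_{Q_i}$ and $u>\eta(b)$. If $u$ were a thick neighbor of $\eta(b)$, it would belong to $T$. Thus the edge $ab$ is thin, and it meets $Z_u\subseteq Z$. This is impossible, as $a,b\notin Z$.

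So all successful attackers of $b$ lie in $Y$. By (1), the set $E_\le\cap Y$ satisfies the recursion that defines $E'$, and the two sets are equal. ∎

### 3.3 Polynomial-time algorithm for bounded audience width

*Proof of Theorem 1.* Subsets of switch sets are switch sets, and a given set can be tested by one maximum-flow computation. So we can compute $r=\max\{1,\sigma(S(F))\}$ in time $n^{O(\omega)}$. An optimal tree decomposition of the value graph can be found within the same bound [1]. We then compute the lists of Lemma 4.

We set up a constraint satisfaction instance with one variable for each value. The variable of $v$ stores

- a set $E_v\in\Lambda(v)$ and a rank $\rho_v\in\{1,\dots,|V|\}$;
- for each $u\in B_v$, a copy of such a pair $(E_u,\rho_u)$;
- for each $b\in I_v$, a pointer $\pi(b)$ to $v$ or to a neighbor of $v$ in the value graph.

The unary constraints on this variable are the following, where U2 refers to the stored copies.

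- **U1.** There is no attack within $E_v$.
- **U2.** Each $b\in v\setminus(E_v\cup I_v)$ has an attacker in $E_v$, or in a set $E_u$ with $u\in B_v$ and $\rho_u>\rho_v$.
- **U3.** Each $b\in I_v\setminus E_v$ with $\pi(b)=v$ has an attacker in $E_v$.

For each ordered pair $u,v$ of adjacent values we impose the following binary constraints.

- **B1.** We have $\rho_u\ne\rho_v$. If $u\in B_v$, then the copy stored at $v$ equals the pair stored at $u$.
- **B2.** If a member of $E_u$ attacks a member of $E_v$, then $\rho_u<\rho_v$.
- **B3.** If $b\in I_v\setminus E_v$ and $\pi(b)=u$, then $\rho_u>\rho_v$ and $b$ has an attacker in $E_u$.

Every audience gives a solution. Take its traces and ranks, and let each rejected $b\in I_v$ point to the value of an accepted successful attacker. Constraint U2 holds by (1) and (2).

Conversely, take a solution and order the values by rank, breaking ties arbitrarily. By U1 and B2, there is no successful attack within $E=\bigcup_vE_v$. By U2, U3, B1, and B3, every argument outside $E$ is successfully attacked from $E$. So $E$ satisfies (1) and is the extension of this audience.

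Thus $x$ is subjectively accepted if and only if some solution has $x\in E_{\eta(x)}$. It is objectively accepted if and only if no solution has $x\notin E_{\eta(x)}$.

The constraint graph is the value graph, and every domain has size at most

$$D=(N|V|)^{r+1}|V|^r=2^{O(r^5)}n^{O(r^3)}.$$

Dynamic programming over the tree decomposition decides both questions in time $D^{O(\omega)}n^{O(1)}$ [10]. ∎

## 4 The dichotomy for minor-closed classes

Besides planar graphs, we need two families of obstructions.

**Definition 6.** The *star* $\mathrm{St}_k$ has a central value with $k$ vertices, each of which is adjacent to its own singleton value.

The *caterpillar* $\mathrm{Ct}_k$ has values $w_i=\{x_{i,1},\dots,x_{i,k}\}$ and singleton values $\{p_i\}$ for $1\le i\le k$. Its cross edges are $p_ix_{i,1}$ for all $i$, and $x_{i,j}x_{i+1,j}$ for all $i<k$ and all $j$.

**Example 2.** The singletons of $\mathrm{St}_k$ form a switch set for the center. The singletons of $\mathrm{Ct}_k$ form a switch set for $w_k$: take the edge $p_kx_{k,1}$ and, for $i<k$, the path $p_i,x_{i,1},x_{i,i+1},x_{i+1,i+1},\dots,x_{k,i+1}$. So both skeletons have switch number at least $k$, although their value graphs are trees.

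**Theorem 2.** *A minor-closed class of skeletons has bounded audience width if and only if it omits some planar graph, some star, and some caterpillar.*

**Theorem 3.** *Let $\mathcal C$ be a minor-closed class of skeletons.*

*(A) If $\mathcal C$ has bounded audience width, then $\mathcal C[c]$ is tractable for every fixed $c$.*

*(B) Otherwise $\mathcal C[2]$ is hard.*

### 4.1 Finding the obstructions

**Lemma 5.** *Let $k\ge2$. Every skeleton $S$ with $\sigma(S)\ge2k^{k^2+2}$ has $\mathrm{St}_k$ or $\mathrm{Ct}_k$ as a minor.*

*Proof.* We use the terminology of Section 3.1 with $r=k-1$. If the boundary graph of a single value has a matching of size $k$, we obtain $\mathrm{St}_k$ by deletions. So assume that every single value is covered. By Lemma 2, the graph $\Theta$ has maximum degree at most $k-1$, and at most $(k-1)^2$ disjoint thin edges have an end in any one value.

*A thick path with many private neighbors.* Let $L$ be a switch set for $v$ of size at least $2k^{k^2+2}$, and let $R$ be the component of $v$ in $\Theta-L$. From each of the $|L|$ disjoint paths take the first edge that enters $\bigcup R$. These edges define a bipartite multigraph $H$ between $R$ and $V\setminus R$.

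If one of these edges is not thin, then its outer value belongs to $L$, by the choice of $R$. A value of $L$ is incident with at most one edge of $H$. So each value is incident with at most $k-1$ edges of $H$ that are not thin, and with at most $(k-1)^2$ thin ones. The maximum degree of $H$ is therefore less than $k^2$, and a greedy choice gives a matching in $H$ of size at least $|L|/(2k^2)\ge k^{k^2}$.

Add this matching to a spanning tree of $\Theta[R]$ rooted at $v$. The result is a subtree of the value graph with at least $k^{k^2}$ leaves, in which every node has at most $k$ children. Hence some root-to-leaf path contains at least $k^2$ nodes with two or more children, since otherwise there would be at most $k^{k^2-1}$ leaves.

Mark $k^2$ such nodes, and choose for each a child off the path. Removing the leaf from the path gives a path $w_1,\dots,w_t$ in $\Theta$. It contains $k^2$ marked values, which have distinct chosen neighbors outside the path.

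*Forming the caterpillar.* Keep a matching of size $k$ between $w_i$ and $w_{i+1}$ for each $i<t$. Keep one *pendant* edge from each marked value to its chosen neighbor. Delete all other cross edges, and all vertices not incident with a kept edge.

In each $w_i$ with $1<i<t$, pair the ends of the two matchings by a bijection that fixes their common ends, and identify paired vertices. The matchings now form $k$ disjoint *rows*, each with one vertex in every $w_i$. If a pendant edge meets $w_i$ outside the rows, identify that end with a row vertex.

Some row is now incident with at least $k$ pendant edges. Keep $k$ of them and delete the other pendant values. Delete the values $w_i$ before the first and after the last remaining pendant edge. Finally, fold each remaining $w_i$ without a pendant edge onto its predecessor along the rows. The result is $\mathrm{Ct}_k$. ∎

*Proof of Theorem 2.* Planar graphs have unbounded treewidth, and stars and caterpillars have unbounded switch number. So a class of bounded audience width omits a member of each family.

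Conversely, suppose that a minor-closed class omits a member of each family. Identifying all vertices within each value shows that $S^{\rm val}$ is a minor of $S$. By the Grid Theorem, the value graphs have bounded treewidth. Since $\mathrm{St}_k$ and $\mathrm{Ct}_k$ are minors of $\mathrm{St}_{k+1}$ and $\mathrm{Ct}_{k+1}$, respectively, the class omits both for some common $k\ge2$. Lemma 5 then bounds the switch number. ∎

### 4.2 Hardness for large switch number

We say that a system with two distinguished arguments $q,q'$ *encodes* a CNF formula $\Phi$ if

$$\Phi\text{ is satisfiable}\iff q\text{ is subjectively accepted}\iff q'\text{ is not objectively accepted}.$$

Let $e_1,\dots,e_t$ be directed cross edges such that $e_{i+1}$ leaves the value that $e_i$ enters. A *wire* along them has a *plus argument* $e_i^+$ on the tail and a *minus argument* $e_i^-$ on the head of each $e_i$. Its attacks are

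$$e_1^+\to e_1^-\to e_2^+\to e_2^-\to\dots\to e_t^+\to e_t^-.$$

We call $e_1^+$ its *input* and $e_t^-$ its *terminal*. An edge *descends* if the audience ranks the value of its tail above the value of its head. If only the input is attacked from outside the wire, induction on $i$ gives the following property.

**(W)** The argument $e_i^-$ is rejected if and only if the input is accepted and $e_1,\dots,e_i$ all descend. The argument $e_{i+1}^+$ is accepted if and only if $e_i^-$ is rejected.

**Lemma 6.** *Let $\Phi$ be a CNF formula with $h$ variables and $m$ clauses. Given a skeleton $S$ and a switch set of size $h+m+2$ with its paths, we can construct in polynomial time a 2-inflation of $S$ that encodes $\Phi$.*

*Proof.* Let $v$ be the target of the switch set. It has at least $h+m+2$ vertices. Take $h$ of the paths, with starting values $u_1,\dots,u_h$. Stop each at its first vertex in $v$ and direct it towards $v$. The set $M$ of their cross edges has these properties:

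- every vertex is the tail of at most one edge and the head of at most one edge;
- one edge leaves each $u_i$, no edge enters a $u_i$, and no edge leaves $v$;
- every other value is entered by as many edges as leave it.

The paths may traverse the values in incompatible orders. As long as some edges of $M$ form a directed cycle on the values, we delete those edges. Such a cycle avoids $v$ and all $u_i$, so the three properties are preserved. In the end $M$ is acyclic on the values.

In each value other than $v,u_1,\dots,u_h$, choose a bijection from entering to leaving edges. Following these bijections gives edge-disjoint routes from $u_1,\dots,u_h$ to $v$. We lay a wire along each route and call its terminal $\bar y_i$.

On the vertex of $\bar y_i$ we place an argument $y_i$, attacked by $\bar y_i$. The arguments $y_i$ and $\bar y_i$ represent the positive and the negative literal of the $i$th variable. On $m+2$ other vertices of $v$ we place arguments $c_1,\dots,c_m,q,q'$. Each $c_j$ is attacked by the literals of the $j$th clause, all $c_j$ attack $q$, and $q$ attacks $q'$. Every vertex carries at most two arguments, and the attacks within each value are acyclic.

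Every audience accepts exactly one of $y_i,\bar y_i$ and so defines a truth assignment. It accepts $q$, and rejects $q'$, exactly when this assignment satisfies $\Phi$.

Every assignment arises in this way. Rank the values so that all edges of $M$ descend, and then move $u_i$ to the bottom for each false variable. By (W), $y_i$ is accepted exactly for the true variables. ∎

Wires also show that the exponent in Theorem 1 must depend on the width, under the usual assumption.

**Proposition 1.** *Unless $\mathrm{FPT}=\mathrm W[1]$, neither acceptance problem can be decided in time $f(\operatorname{aw}(F))\cdot n^{O(1)}$ for a computable function $f$.*

The proof is in the appendix.

### 4.3 Hardness for planar systems of value-width 2

The next lemma strengthens the hardness result for value-width 2 in [14] to planar systems. We use the idea from [14] that acceptance in such systems is certified by a path. Here it is a path that avoids forbidden pairs [11, 15].

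**Lemma 7.** *The class of systems of value-width at most 2 with a planar extended graph structure is hard.*

*Proof.* We reduce from Planar Monotone 3SAT, which is NP-complete [3]. An instance is a formula $\Phi$ with at most three literals per clause, given with a drawing of the following kind. The variables are disjoint segments of the horizontal axis. Each clause is a horizontal segment, joined to its variables by vertical *legs*. Clauses above the axis have only positive literals, clauses below it have only negative literals, and there are no crossings. We may assume that the clauses have distinct heights.

*A planar path problem.* We construct a plane acyclic digraph $\Gamma$ with source $s$ and sink $t$. Certain pairs of nodes are *conflicts*, which we draw as additional edges without crossings. A path is *safe* if it contains no conflict pair.

A *diamond* consists of two parallel directed paths of length two. Along the axis we place one diamond per variable, connected in series. Its upper middle node means "false" and its lower middle node means "true".

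At the height of each clause we place another row of gadgets in series. The *inner* side of a row faces the axis, and the *outer* side faces away from it. Each leg that crosses the row gets a diamond with an inner and an outer middle node. The $j\le3$ legs that end in the row are consecutive, and together they get a gadget $K_j$ with one inner node for each leg.

The gadget $K_1$ is a path of length two, and its middle node is its inner node. The gadget $K_{j+1}$ starts with a diamond whose middle nodes are a new inner node $d$ and a node $p$ on the outer side. It continues with two parallel branches. The branch on the inner side is a copy of $K_j$. The branch on the outer side is a path of length two with middle node $p'$. We add the conflict $pp'$ and draw it on the outer side.

A safe path through $K_{j+1}$ that avoids $d$ must traverse $K_j$. By induction, every safe path through a clause gadget visits an inner node. Likewise, for each inner node there is a safe path through the gadget that visits no other inner node. All inner nodes lie on the inner boundary of the gadget.

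For each leg and each two consecutive rows that it meets, we add a conflict. It joins the leg's outer node in the row nearer the axis to its inner node in the farther row. In the axis row, the outer node of a leg is the middle node of its variable that faces the leg. These conflicts follow the legs and do not cross.

Finally, we direct the rows alternately to the right and to the left, mirroring the gadgets as needed, and join them at their ends from top to bottom. This gives $\Gamma$.

A safe $s$–$t$ path defines a truth assignment in the axis row. Suppose that it visits an inner node of a leg. Then it avoids the leg's outer node in the adjacent row towards the axis, and so it visits the inner node there. Continuing to the axis, we see that it avoids the variable's node facing the leg. This means that the literal of the leg is true. Hence the assignment satisfies every clause.

Conversely, take a satisfying assignment and follow it in the axis row. In the other diamonds, choose the inner node for true literals and the outer node for false ones. In each clause gadget, take a safe route whose only inner node belongs to a true literal. The resulting $s$–$t$ path is safe.

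*The system.* Each node $g\ne t$ becomes a value $\{x_g,z_g\}$ in which $z_g$ attacks $x_g$. The node $t$ becomes a value $\{x_t\}$. For each arc $(g,g')$, let $x_{g'}$ attack $z_g$. For each conflict $gg'$, let $x_g$ and $x_{g'}$ attack each other. Put $q=x_s$, and let $q$ attack a new argument $q'$ with a value of its own.

At every node of the drawing, the outgoing arcs are consecutive in the cyclic order. So splitting $g$ into the edge $x_gz_g$ preserves planarity, and the extended graph structure is planar.

If an audience accepts $x_g$ with $g\ne t$, then it rejects $z_g$, and so it accepts $x_{g'}$ for some arc $(g,g')$. An audience that accepts $q$ therefore accepts all $x_g$ along some $s$–$t$ path. This path is safe, because at least one of two mutual attacks succeeds.

Conversely, given a safe path, rank its values increasingly from $s$ to $t$ and put all other values below them. Backward induction from $t$ shows that all $x_g$ on the path are accepted. This audience accepts $q$ and rejects $q'$. Since an audience can reject $q'$ only by accepting $q$, the system encodes $\Phi$. ∎

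### 4.4 The dichotomy and its consequences

*Proof of Theorem 3.* Part (A) follows from Lemma 1(c) and Theorem 1.

For (B), Theorem 2 shows that $\mathcal C$ contains all stars, all caterpillars, or all planar graphs. In the first two cases we reduce from SAT by applying Lemma 6 to $\mathrm{St}_k$ or $\mathrm{Ct}_k$ with $k=h+m+2$, using the paths of Example 2. In the third case we use Lemma 7. Each system in that lemma is a 2-inflation of its own value graph, which is planar and so belongs to $\mathcal C$. ∎

**Corollary 1.** *Let $\mathcal G$ be a minor-closed class of graphs. Each of the following classes of systems is tractable under the stated condition and hard otherwise.*

| Class of systems | Condition |
|---|---|
| (A) Extended graph structure in $\mathcal G$ | $\mathcal G$ has bounded treewidth |
| (B) Value graph in $\mathcal G$ and value-width at most a fixed $b\ge2$ | $\mathcal G$ has bounded treewidth |
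| (C) Value graph in $\mathcal G$ | $\mathcal G$ omits some $K_{1,t}$ |

*Proof.* Under each condition the audience width is bounded by Lemma 1. For (C), note that a tree with at least $t\ge3$ leaves has a $K_{1,t}$ minor.

If $\mathcal G$ has unbounded treewidth, then it contains all planar graphs, and Lemma 7 gives hardness in (A) and (B). If $\mathcal G$ contains every $K_{1,t}$, then it contains the value graphs of all inflations of stars, and Lemma 6 gives hardness in (C). ∎

## 5 Arbitrary classes of skeletons

A class that is not minor-closed may contain large obstructions only inside far larger skeletons. We therefore compare the width with the size. A class $\mathcal C$ has *polylogarithmic audience width* if there is a constant $d$ such that $\operatorname{aw}(S)\le(\log|S|)^d$ for all sufficiently large $S\in\mathcal C$.

The members of $\mathcal C$ may be hard to find, so we need a nonuniform assumption, as in [4].

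**(H)** There is a $\delta>0$ such that, for all sufficiently large $m$, no Boolean circuit of size $2^{m^\delta}$ decides satisfiability of 3CNF formulas with $m$ variables and $m$ clauses.

**Theorem 4.** *Let $\mathcal C$ be any class of skeletons.*

*(A) If $\mathcal C$ has polylogarithmic audience width, then for every fixed $c$ both acceptance problems can be decided on $\mathcal C[c]$ in time $2^{(\log n)^{O(1)}}$.*

*(B) Otherwise, assuming (H), neither problem can be decided on $\mathcal C[4]$ in time $2^{(\log n)^{O(1)}}$.*

Lemma 6 already works inside any skeleton of large switch number. We need a counterpart for value graphs of large treewidth.

**Lemma 8.** *There is a polynomial $p$ with the following property. If $\operatorname{tw}(S^{\rm val})\ge p(h+m)$, then every CNF formula with $h$ variables and $m$ clauses is encoded by a 4-inflation of $S$. Apart from one attack for each literal occurrence, the inflation depends only on $S$, $h$, and $m$.*

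*Proof.* Number the literals so that $2i-1$ and $2i$ are the positive and the negative literal of the $i$th variable. Let $W$ be the digraph with nodes $o_i,d_i,a_{\ell,j},b_{\ell,j},g_j$, where $1\le i\le h$, $1\le\ell\le2h$, and $1\le j\le m$. It has the following arcs whenever both ends exist:

$$o_i\to d_i,\qquad d_i\to a_{2i-1,1},\qquad d_i\to a_{2i,1},\qquad a_{\ell,j}\to b_{\ell,j},$$

$$b_{\ell,j}\to a_{\ell,j+1},\qquad b_{\ell,j}\to a_{\ell+1,j},\qquad b_{2h,j}\to g_j,\qquad g_j\to g_{j+1}.$$

This is a grid in which every node is split into two, with attachments on its left and lower sides. It is acyclic and planar, and it has maximum degree 3. A minor of maximum degree 3 is a topological minor. By the Grid Theorem, for a suitable polynomial $p$, the value graph therefore contains a subdivision $W'$ of $W$. We direct $W'$ as $W$ and choose a cross edge of $S$ for each of its arcs.

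We lay wires along the following paths of $W'$:

- *choice $i$*, from $o_i$ to $d_i$;
- *row $\ell$*, from $d_{\lceil\ell/2\rceil}$ through $a_{\ell,1},b_{\ell,1},a_{\ell,2},\dots$ to $b_{\ell,m}$;
- *column $j$*, from $a_{1,j}$ through $b_{1,j},a_{2,j},\dots,b_{2h,j}$ to $g_j$;
- *link $j$*, from $g_j$ to $g_{j+1}$, for $j<m$.

We connect the wires by the following attacks.

1. In $d_i$, the terminal of choice $i$ attacks the input $y_i$ of row $2i-1$, and $y_i$ attacks the input $\bar y_i$ of row $2i$.
2. In $a_{1,j}$, a new unattacked argument attacks the input of column $j$.
3. In $g_j$ with $j<m$, all terminals attack the input of link $j$. In $g_m$, all terminals attack a new argument $q$, which attacks a new argument $q'$.
4. Suppose that literal $\ell$ occurs in clause $j$. On the first edge of the path from $a_{\ell,j}$ to $b_{\ell,j}$, the plus argument of row $\ell$ attacks the minus argument of column $j$.

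These arguments number at most four in each value, and the attacks within each value are acyclic. So we obtain a 4-inflation. Every audience accepts exactly one of $y_i,\bar y_i$, which defines a truth assignment. It also accepts exactly one of $q,q'$.

Suppose that $q$ is accepted. By item 3 and (W), applied backwards along the links, all column terminals are rejected. Consider the first rejected minus argument of column $j$. The plus argument just before it is rejected: either it is the input, or it follows an accepted minus argument. So the minus argument is rejected through an attack from item 4. Thus some plus argument of a row $\ell$ is accepted, where literal $\ell$ occurs in clause $j$. By (W), the input of that row is accepted. Hence the assignment satisfies every clause.

Conversely, take a satisfying assignment. Rank the values so that all arcs of $W'$ descend, and then move $o_i$ to the bottom for each false variable. By (W), all plus arguments in the rows of true literals are accepted. So every column has a rejected minus argument. As its edges descend, all later minus arguments of the column are rejected too, including its terminal. By item 3 and (W), $q$ is accepted. ∎

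*Proof of Theorem 4.* Part (A) follows from Lemma 1(c) and Theorem 1, since an inflation of $S$ has at least $|S|$ arguments.

For (B), suppose that one of the problems can be decided on $\mathcal C[4]$ in time $O(2^{(\log n)^a})$ with $a\ge1$. Fix $\varepsilon>0$ such that $m=\lfloor\omega^\varepsilon\rfloor$ satisfies $\omega\ge\max\{2m+2,p(2m)\}$ for all large $\omega$.

For any $d\ge1$, the class $\mathcal C$ contains arbitrarily large skeletons $S$ with $\omega=\operatorname{aw}(S)>(\log|S|)^d$. By Lemma 6 or Lemma 8, every formula with $m$ variables and $m$ clauses is encoded by a 4-inflation of $S$. If we hard-wire $S$ together with the switch paths or the subdivision, this inflation is computed by a circuit of size polynomial in $|S|$.

We compose this circuit with a circuit that simulates the assumed algorithm. For large $S$, the result decides satisfiability of these formulas and has size at most

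$$2^{(\log|S|)^{a+1}}\le2^{\omega^{(a+1)/d}}\le2^{(m+1)^{(a+1)/(\varepsilon d)}}.$$

Choosing $d>(a+1)/(\varepsilon\delta)$ contradicts (H). ∎

## 6 Conclusion

Two conditions together make persuasive argumentation tractable: the value graph has bounded treewidth, and only boundedly many values can be switched independently towards any one value. Unless $\mathrm P=\mathrm{NP}$, they are also necessary on the 2-inflations of every minor-closed class of skeletons. Under (H), their polylogarithmic versions characterize quasi-polynomial time on the 4-inflations of every class.

We have not optimized the exponent in Theorem 1, and its correct order of growth is open. Two finer classifications also remain open. One would dispense with inflations, and would have to account for values with very few arguments. The other would take into account the attacks within a value, which the extended graph structure does not record.

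## Appendix: Technical proofs

*Proof of Lemma 1.* (a) The paths of a switch set for $v$ end in distinct vertices of $v$, and they start in distinct values other than $v$. So $\sigma(S)$ is at most the value-width and at most $|V|-1$. Clearly $\operatorname{tw}(S^{\rm val})\le|V|-1$ as well. The last bound holds because values are cliques of $G$ and $S^{\rm val}$ is a minor of $G$.

(b) Let $L$ be a nonempty switch set for $v$. The values outside $L$ that its paths visit induce a connected subgraph of $S^{\rm val}$, and every member of $L$ has a neighbor in this subgraph. So some subtree has all members of $L$ as leaves, and $|L|\le\ell$.

Similarly, each layer of a breadth-first search in a component of $S^{\rm val}$ has at most $\ell$ values. The unions of consecutive layers form a path decomposition of width less than $2\ell$.

(c) The value graph of $F$ is a subgraph of $S^{\rm val}$. Let $L$ be a switch set for $v$ in $S(F)$, and let $G'$ arise from $G$ by contracting each value of $L$ to one vertex. The paths of the switch set project to $|L|$ walks in $G'$ from the contracted vertices to $v$. Each vertex of $G'$ lies on at most $c$ of these walks. Hence every set that separates the contracted vertices from $v$ has size at least $|L|/c$.

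By Menger's theorem, $G'$ has at least $|L|/c$ disjoint paths from the contracted vertices to $v$, each containing only one contracted vertex. Their starting values form a switch set in $S$. Thus $|L|\le c\,\sigma(S)$. ∎

*Proof of Proposition 1.* We reduce from the W[1]-complete problem of deciding whether a graph $H$ on $\{1,\dots,h\}$ has a clique of size $k\ge2$.

Take a value $v$ and values $w_{i,t}$ for $1\le i\le k$ and $1\le t\le h$. For each pair $(i,t)$ we lay a wire with fresh arguments through $w_{i,t},w_{i,t-1},\dots,w_{i,1},v$. Its terminal attacks a new argument $y_{i,t}$ of value $v$. The value graph is a tree with $k$ leaves, so the audience width is at most $2k$ by Lemma 1(b).

By (W), an audience accepts $y_{i,t}$ if and only if $w_{i,t}>\dots>w_{i,1}>v$. Let $t_i$ be the number of indices $t$ for which it does. Every orientation of a tree is induced by some total order, so every tuple $(t_1,\dots,t_k)\in\{0,\dots,h\}^k$ occurs for some audience.

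By (1), an argument that is attacked only from within its own value acts as a NOR gate. We can therefore place in $v$ a circuit of polynomial size that reads the $y_{i,t}$ and tests whether $t_1,\dots,t_k$ are distinct, pairwise adjacent vertices of $H$. Let $q$ be its output, and let $q$ attack a new argument $q'$ of value $v$. The value graph is unchanged. Now $H$ has a clique of size $k$ if and only if $q$ is subjectively accepted, and if and only if $q'$ is not objectively accepted. ∎

## References

[1] S. Arnborg, D. G. Corneil, A. Proskurowski. Complexity of finding embeddings in a $k$-tree. *SIAM J. Algebraic Discrete Methods* 8, 1987.

[2] T. J. M. Bench-Capon. Persuasion in practical argument using value-based argumentation frameworks. *J. Logic Comput.* 13, 2003.

[3] M. de Berg, A. Khosravi. Optimal binary space partitions for segments in the plane. *Int. J. Comput. Geom. Appl.* 22, 2012.

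[4] V. Chandrasekaran, N. Srebro, P. Harsha. Complexity of inference in graphical models. *Proc. UAI*, 2008.

[5] C. Chekuri, J. Chuzhoy. Polynomial bounds for the grid-minor theorem. *J. ACM* 63, 2016.

[6] P. M. Dung. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and $n$-person games. *Artificial Intelligence* 77, 1995.

[7] P. E. Dunne. Computational properties of argument systems satisfying graph-theoretic constraints. *Artificial Intelligence* 171, 2007.

[8] P. E. Dunne. Tractability in value-based argumentation. *Proc. COMMA*, 2010.

[9] P. E. Dunne, T. J. M. Bench-Capon. Complexity in value-based argument systems. *Proc. JELIA*, 2004.

[10] E. C. Freuder. Complexity of $k$-tree structured constraint satisfaction problems. *Proc. AAAI*, 1990.

[11] H. N. Gabow, S. N. Maheshwari, L. J. Osterweil. On two problems in the generation of program test paths. *IEEE Trans. Software Eng.* 2, 1976.

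[12] M. Grohe. The complexity of homomorphism and constraint satisfaction problems seen from the other side. *J. ACM* 54, 2007.

[13] M. Grohe, D. Marx. Constraint solving via fractional edge covers. *ACM Trans. Algorithms* 11, 2014.

[14] E. J. Kim, S. Ordyniak, S. Szeider. Algorithms and complexity results for persuasive argumentation. *Artificial Intelligence* 175, 2011. arXiv:1104.4290.

[15] J. Kováč. Complexity of the path avoiding forbidden pairs problem revisited. *Discrete Appl. Math.* 161, 2013. arXiv:1111.3996.

[16] D. Marx. Can you beat treewidth? *Theory of Computing* 6, 2010.

[17] N. Robertson, P. D. Seymour. Graph minors. V. Excluding a planar graph. *J. Combin. Theory Ser. B* 41, 1986.
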